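# Exact minimax constants for the persistent homology of a regression derivative: a threshold at smoothness three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately, in bottleneck distance, the barcode of the first derivative of a regression function can be estimated over a Hölder class of smoothness $\beta>1$. The standard approach estimates the derivative in sup-norm and applies the stability theorem. We prove that the bound obtained in this way is asymptotically sharp, including its constant, if and only if $\beta>3$. For $\beta\le3$ we construct an estimator with a strictly smaller constant. For regression functions with bounded second derivative we find the exact minimax constant in closed form. It is approximately $0.7479$, against $1.1325$ for the best sup-norm bound, which corresponds to almost eight times fewer observations. The construction also yields a barcode in which, with probability tending to one, no bar is spurious.

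**Keywords:** Persistent homology, Non-parametric regression, Derivative estimation, Exact minimax constant, Optimal recovery, Fuller's problem.

## 1 Introduction

Whether a regression curve $m$ is monotone, convex or multimodal depends on the signs and oscillations of its derivative $m_1=m'$. Kumar and Dhar [16] proposed to study these properties through the persistent homology of the super-level sets of $m_1$. They adapt the procedure of Bobrowski, Mukherjee and Taylor [3] to the derivative of the Nadaraya–Watson estimator. Their main theorem states that, for a fixed $\epsilon>0$ and bandwidths with $h\to0$ and $nh^6\to\infty$, the bottleneck error is at most $5\epsilon$ with probability at least $1-3M_\epsilon n\exp(-C_{\epsilon/2}nh^6)$. It gives neither a rate for the error nor a lower bound.

Stronger guarantees follow by combining the stability theorem [7] with sup-norm estimation. Stone [18] found the optimal sup-norm rates for derivatives. Korostelev [15] found the exact sup-norm constant for smoothness at most one, and Donoho [9] extended it, in Gaussian white noise, to all smoothness levels and to derivatives. Bubenik, Carlsson, Kim and Luo [4] used a sharp sup-norm constant to bound the bottleneck risk from above.

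Less is known about the bottleneck loss itself. Henneuse [13] obtained matching upper and lower rates for piecewise Hölder signals, without constants. Lepskii [17] obtained exact asymptotics for the maximum of a signal, which is one endpoint of one bar. We know of no earlier work that gives the minimax constant for the barcode of a derivative, or decides when the sup-norm constant is the right one.

### 1.1 Contribution

Let $\psi_n$ be the sup-norm rate for $m_1$ and $A_\beta$ the sharp sup-norm constant. Theorem 3.1 gives the following constants for the bottleneck error, in units of $\psi_n$.

| Smoothness of $m$ | Minimax bottleneck constant |
|---|---|
| $\beta>3$ | exactly $A_\beta$ |
| $1<\beta\le3$ | at least $2^{-3/(2\beta+1)}A_\beta$, and strictly below $A_\beta$ |
| $\beta=2$ | exactly $B_2\approx0.7479$, whereas $A_2\approx1.1325$ |

Several ingredients are borrowed. Choosing the simplest function in a band goes back to taut strings [8] and to topological simplification [1, 2]. Optimal recovery kernels were used for shape inference in [10]. Barcodes whose bars lie inside distinct bars of another barcode are the sub-barcodes of [6]. The tail of our extremal function for $\beta=2$ is the classical chattering solution of Fuller's control problem [12, 19].

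### 1.2 Challenges

A barcode does not record where a feature lies. The usual sup-norm lower bound, which shows that some location is misclassified, is therefore not enough. We show instead that the exact number of high peaks cannot be recovered.

For the upper bound, the height of an isolated peak is easier to estimate than the value at a prescribed point when $\beta\le3$. To use this for a whole barcode, the estimated peaks and valleys must correspond to true ones in the same order. At the optimal constant, the windows that certify neighbouring extrema overlap. We obtain the order from a spacing estimate and an elimination argument in the spirit of total positivity [14].

### 1.3 Outline

Section 2 collects the background. Section 3 describes the estimator and states the main theorem. Section 4 draws consequences for inference, and Section 5 lists what remains open. The proofs are in Section 6.

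## 2 Preliminaries

### 2.1 Persistent homology

Let $f$ be continuous on a compact interval. Its super-level sets have no homology in positive degree, so only degree zero matters. As in [16], the component that never dies is given the death level $\min f$.

**Definition 2.1 (Barcode).** For $\min f<t'<t$, let $\operatorname{rk}_f(t',t)$ be the number of components of $\{f\ge t'\}$ that meet $\{f\ge t\}$. Put $\operatorname{rk}_f(t',t)=0$ if $t'\le\min f$. The barcode $PH(f)$ is the multiset of intervals $[d,b]$, $d<b$, in which exactly $\operatorname{rk}_f(t',t)$ intervals satisfy $d<t'$ and $b\ge t$, for all $t'<t$.

By inclusion–exclusion, the ranks with $t-t'>a$ determine the bars longer than $a$.

**Definition 2.2 (Bottleneck distance).** A partial matching of two barcodes has cost at most $\delta$ if corresponding endpoints of matched bars differ by at most $\delta$, and unmatched bars have length at most $2\delta$. The distance $\delta_B$ is the infimum of these costs.

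**Theorem 2.1 (Stability [5, 7]).** *If $f$ and $g$ are continuous on a compact interval, then $PH(f)$ and $PH(g)$ admit a matching of cost at most $\|f-g\|_\infty$.*

The version in [5] needs no tameness assumption beyond continuity. Our convention for the longest bar does not affect it, because $|\min f-\min g|\le\|f-g\|_\infty$.

### 2.2 Hölder classes

For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, put
$$[W]_\beta=\sup_{x\ne y}\frac{|W^{(\ell)}(x)-W^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$
For $\beta>1$, the optimal recovery constant $A_\beta$ is the smallest number such that
$$W'(0)\le A_\beta\max\{\|W\|_2,[W]_\beta\}\qquad\text{for all }W\in C^\ell(\mathbb R).\tag{2.1}$$
It is finite by Result 6.1.

## 3 Problem formulation and main results

We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair with $Y=m(X)+\xi$, under the following assumptions.

**A. 1.** $X$ has a continuous density $p$ on $[0,1]$, with minimum $p_{\min}>0$.

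**A. 2.** $\mathbb E(e^{s\xi}\mid X)\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$.

**B. 1.** $[m]_\beta\le L$ on $[0,1]$, where $\beta>1$ and $L>0$.

Assumption A.2 covers Gaussian errors and the bounded responses of [16]. Define
$$h_n=\left(\frac{2\sigma^2\log n}{(2\beta+1)L^2p_{\min}\,n}\right)^{1/(2\beta+1)},\qquad \psi_n=Lh_n^{\beta-1}.$$

The estimator depends on constants $c,a,\eta>0$, $D\ge10$ and $\tau>c^{-\beta-1/2}$, which are chosen in the proof. We write $\|\cdot\|_I$ for the norm of $L_2(I)$.

1. Put $h=ch_n$ and $N=1/h$. The rescaled data $(X_i/h,\,Y_i/(Lh^\beta))$ have regression function $F(x)=m(hx)/(Lh^\beta)$ on $[0,N]$, with $[F]_\beta\le1$. Write $f=F'$.

2. Cut $[0,N]$ into short equal bins and fit a polynomial of degree $\ell$ on each by least squares. Call the result $\tilde F$.

3. Let $\mathcal C$ be the set of $G$ with $[G]_\beta\le1$ such that $\|G-\tilde F\|_I\le\tau$ for every interval $I\subset[0,N]$ of length $2D$, and $\|G-\tilde F\|_I\le\eta$ for the two such intervals at the ends. Put
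$$U(x)=\max_{G\in\mathcal C}G'(x),\qquad V(x)=\min_{G\in\mathcal C}G'(x).$$
If $\mathcal C$ is empty, return the empty barcode. If $\beta>3$, take $PH((U+V)/2)$ and go to step 6.

4. Construct a piecewise monotone function $S$ with $U-a\le S\le V+a$, whose peaks lie on $U-a$ and whose valleys lie on $V+a$ (Lemma 6.3).

5. Widen each bar $[d,b]$ of $S$ to $[d-a/2,b+a/2]$. Add $M$ copies of each interval of length $a$ whose centre lies in $\eta\mathbb Z\cap[\min V-\eta,\max U+\eta]$. Here $M$ bounds the number of bars longer than $a$ in $PH(G')$ for all $G\in\mathcal C$.

6. Multiply all endpoints by $Lh^{\beta-1}=c^{\beta-1}\psi_n$.

The intervals added in step 5 serve as partners for true bars that are too short to detect. They are not claimed as features.

Fix $\alpha\in(0,1)$, and let $\xi\sim N(0,\sigma^2)$ be independent of $X$. Let $R_n$ be the infimum of all $r$ for which some estimator $\widehat{PH}$ satisfies
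$$\inf_{[m]_\beta\le L}\mathbb P\Big(\delta_B\big(\widehat{PH},PH(m_1)\big)\le r\Big)\ge1-\alpha .$$
Define $R_n^\infty$ in the same way for the loss $\|\hat m_1-m_1\|_\infty$. Theorem 2.1 gives $R_n\le R_n^\infty$. Finally, put
$$\kappa=\sqrt{\frac{\sqrt{33}-1}{24}},\qquad J=\frac4{15}+\frac{8+12\kappa+3\kappa^2}{30(1+\kappa)^{3/2}}\approx0.53406,\qquad B_2=(8J)^{-1/5}.$$

**Theorem 3.1.** *Assume A.1 and fix $\alpha\in(0,1)$. For every $\beta>1$ we have $R_n^\infty/\psi_n\to A_\beta$. Moreover:*

*(i) If $\beta>3$, then $R_n/\psi_n\to A_\beta$.*

*(ii) If $1<\beta\le3$, then*
$$2^{-3/(2\beta+1)}A_\beta\le\liminf_{n\to\infty}\frac{R_n}{\psi_n}\le\limsup_{n\to\infty}\frac{R_n}{\psi_n}<A_\beta .$$

*(iii) If $\beta=2$, then $R_n/\psi_n\to B_2$.*

*The procedure above attains the upper bounds on $R_n$ up to any fixed factor larger than one. It does so with probability tending to one, uniformly under A.2 and B.1.*

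The statement about $R_n^\infty$ is the analogue in our model of Donoho's theorem [9]. It is included for comparison, and the new statements are (i)–(iii).

The proof runs as follows. With high probability $F\in\mathcal C$, and then $\|S-f\|_\infty\le a$. We show that $f$ reaches the peaks and valleys of $S$ in the correct order. The bars of $S$ can then err only by being too short, so widening them halves the error. For the lower bounds, we use many peaks with two possible heights each.

**Remark 3.1.** Remark 6.1 gives $A_2\approx1.1325$, so $(A_2/B_2)^5\approx7.96$. For $\beta=2$, any guarantee derived from a sup-norm error bound thus needs asymptotically almost eight times as many observations as ours.

Assumption B.1 is not made in [16]. Without it, a routine argument already replaces $nh^6$ by $nh^3$.

**Proposition 3.1.** *Assume A.1 and A.2, and let $m_1$ be continuous with modulus of continuity $\omega$. Cut $[0,1]$ into $1/h$ equal bins. Let $\hat m_1$ interpolate linearly the least squares slopes of the bins, placed at their midpoints, and extend it constantly to the ends. Then for all $n$ and $\epsilon>0$,*
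$$\mathbb P\Big(\delta_B\big(PH(\hat m_1),PH(m_1)\big)\le\epsilon+\omega(2h)\Big)\ge1-\frac2h\Big(e^{-p_{\min}nh^3\epsilon^2/(216\sigma^2)}+e^{-p_{\min}nh/24}\Big).$$

**Remark 3.2.** The kernel assumptions of [16] admit the uniform kernel, for which the derivative of the Nadaraya–Watson estimator is zero wherever it exists. For this reason we use different estimators and do not rely on the results of [16].

## 4 Statistical significance of local structures

Bars are usually assessed through a bottleneck confidence ball [11, 16]. Theorem 3.1 identifies the smallest possible deterministic radius of such a ball, asymptotically, when $\beta=2$ or $\beta>3$. Its proof also gives a statement that needs no threshold on bar lengths.

**Corollary 4.1.** *Assume A.1, A.2 and B.1 with $\beta=2$, and let $B>B_2$. The constants can be chosen so that, with probability tending to one uniformly in $m$, the following hold in the original units.*

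*(a) The bars of $S$ are contained in distinct bars of $m_1$, and corresponding endpoints differ by at most $2B\psi_n$.*

*(b) All other bars of $m_1$ have length at most $4B\psi_n$.*

On the same event, $m_1$ reaches the turning values of $S$ in order. If $S$ is not monotone, we may therefore conclude that $m$ is neither convex nor concave. If $S$ takes both signs, we may conclude that $m$ is not monotone.

## 5 Conclusion

For the barcode of a regression derivative, the stability theorem gives the exact minimax constant precisely when $\beta>3$. Below this threshold we found the constant for $\beta=2$. For the other $\beta\in(1,3]$ we proved only the bounds in (ii), and both the existence and the value of the limit remain open.

Theorem 3.1 is asymptotic, and its estimator uses $\beta$, $L$, $\sigma$ and $p_{\min}$. We have not studied adaptation to these quantities or numerical performance.

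## 6 Appendix

### 6.1 Notations

- We write $\gamma=\beta-1$ and $A=A_\beta$. The letter $C$ denotes constants that do not depend on $n$.
- The *end zone* is $[0,D]\cup[N-D,N]$.
- A *chain* consists of points $x_1<\dots<x_k$ in $[0,N]$, $k\ge2$, with alternating signs $s_i$, such that $s_i(t_i-t_{i+1})>0$ for $i<k$. Here $t_i=U(x_i)-a$ if $s_i=1$ (a peak), and $t_i=V(x_i)+a$ if $s_i=-1$ (a valley). We put $x_0=0$ and $x_{k+1}=N$.
- For each point of a chain, we fix $G_i\in\mathcal C$ whose derivative $g_i$ satisfies $g_i(x_i)=t_i+s_ia$.

Arguments given for peaks apply to valleys after a change of sign.

### 6.2 Proof of Theorem 3.1

Lemmas 6.1–6.4 reduce the upper bounds to an ordering property. Lemmas 6.5–6.7 establish that property, and Lemma 6.8 gives the lower bounds. We use Results 6.1 and 6.2, which are proved independently in Section 6.3.

**Lemma 6.1.** *If the bin length lies in $[b/2,b]$ for a sufficiently small fixed $b$, then $\mathbb P(F\in\mathcal C)\to1$, uniformly under A.2 and B.1.*

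*Proof.* Apply Bernstein's inequality to the $O(N)$ entries of the Gram matrices of the bins. Since $nh/\log n\to\infty$, with probability tending to one
$$(1-o(1))\,p_{\min}\|Q\|_I^2\le\frac1{nh}\sum_{X_i/h\in I}Q(X_i/h)^2\le C\|Q\|_I^2$$
for all unions $I$ of bins and all piecewise polynomials $Q$ of degree $\ell$. Condition on such a design, and consider the $O(N)$ intervals $I$ that are unions of bins and have length at most $2D+2$.

The function $F$ is uniformly within $b^\beta$ of a piecewise polynomial, and least squares contracts the empirical norm. So the fit to noiseless data is within $Cb^\beta\sqrt D$ of $F$ in $\|\cdot\|_I$, with $C$ independent of $b$.

The fit to the noise has squared norm at most
$$(1+o(1))\frac{|\Pi_I\xi|^2}{L^2h^{2\beta+1}np_{\min}}=(1+o(1))\,c^{-2\beta-1}\frac{|\Pi_I\xi|^2}{2\sigma^2\log N},$$
where $\Pi_I$ is an orthogonal projection of bounded rank acting on the error vector. For each $\delta>0$, A.2 and a finite net of the unit sphere give $\mathbb P(|\Pi_I\xi|>\sigma x)\le C_\delta e^{-(1-\delta)x^2/2}$.

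By a union bound, the noise fit has norm at most $c^{-\beta-1/2}+o_{\mathbb P}(1)$ on all these intervals simultaneously. On the two end intervals its norm is $o_{\mathbb P}(1)$. It remains to take $b$ small. ∎

We may round the coefficients of $\tilde F$, in local coordinates on each bin, to multiples of $1/n$. Lemma 6.1 is unaffected. Then $\tilde F$ takes countably many values, so all later choices are measurable. In Lemmas 6.2–6.7 we work on the event $F\in\mathcal C$, where $V\le f\le U$.

**Lemma 6.2.** *The functions $U,V$ are continuous, and $M$ can be taken finite. Given $\zeta>0$, we have $U-V\le\zeta$ in the end zone if $\eta$ is small. If also $\tau=1$ and $D$ is large, then $U-V\le2A+\zeta$ everywhere. The required sizes of $\eta$ and $D$ depend only on $\beta$ and $\zeta$.*

*Proof.* By Result 6.1(a), $\mathcal C$ is compact in $C^1$, so $U$ and $V$ are continuous. Also, on a sufficiently fine grid, every $G'$ with $G\in\mathcal C$ is within $a/4$ of its polygonal interpolant. By Theorem 2.1, the number of grid points can serve as $M$.

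Let $W$ be the difference of two members of $\mathcal C$. In the end zone, Result 6.1(a) gives $|W'|\le C(b^{\beta-1}+b^{-3/2}\eta)$ for every $b\le1$, which can be made at most $\zeta$. Elsewhere, apply (2.1) to the cut-off of $W$ from Result 6.1(b). ∎

**Lemma 6.3.** *Suppose that $U-V<2a$. If there is no chain, then some constant $S$ satisfies $U-a\le S\le V+a$. Otherwise there are a chain and a continuous $S$ with $U-a\le S\le V+a$ and $S(x_i)=t_i$, such that $S$ is monotone on each $[x_i,x_{i+1}]$ and constant on $[0,x_1]$ and $[x_k,N]$. At each peak,*
$$U\le U(x_i)\quad\text{on }[x_{i-1},x_{i+1}].\tag{6.1}$$

*Proof.* If there is no chain, then $\max U-a\le\min V+a$, which proves the first claim.

Otherwise, uniform continuity shows that consecutive points of chains are uniformly separated. Take a chain of maximal length, with levels $t_i^0$. The chains with the same signs and with $s_it_i\ge s_it_i^0$ for all $i$ form a compact set. Choose one that maximizes $\sum s_it_i$. Then (6.1) and its analogue for valleys hold, since otherwise one point could be moved to increase the sum.

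Suppose that $x_1$ is a peak. Then $V+a\ge t_1$ on $[0,x_1]$, since otherwise a valley could be added. So $S=t_1$ works there. The other end is treated in the same way.

Now let $x_i$ be a valley with $i<k$. There are no $y<y'$ in $[x_i,x_{i+1}]$ with $U(y)-a>V(y')+a$. Indeed, by continuity such points could be taken in the interior, and inserting them would lengthen the chain. Hence
$$S(x)=\max\Big\{t_i,\ \max_{[x_i,x]}U-a\Big\}$$
has the required properties on $[x_i,x_{i+1}]$. Decreasing stretches are symmetric. ∎

From now on, the chain is the one given by Lemma 6.3. The ordering property is the following.

**(W)** There are $z_1<\dots<z_k$ in $[0,N]$ such that $s_i(f(z_i)-t_i)\ge0$, and $|f-t_i|\le a$ on the closed interval between $x_i$ and $z_i$.

If there is no chain, (W) is regarded as true.

**Lemma 6.4.** *Suppose that $U-V<2a$ and (W) holds. Then the bars of $S$ are contained in distinct bars of $f$, with corresponding endpoints differing by at most $a$. All other bars of $f$ have length at most $2a$. The barcode of step 5 is within $a/2+\eta$ of $PH(f)$.*

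*Proof.* We have $|f-S|\le a$. If $S$ is constant, the first two claims are immediate.

Otherwise, put $z_0=0$ and $z_{k+1}=N$. For $y\in[z_i,z_{i+1}]$, let $\tilde S(y)$ be the value of $S$ at the point of $[x_i,x_{i+1}]$ nearest to $y$. By (W), $|f-\tilde S|\le a$ on each of these pieces. Put $\hat f=(f+\tilde S)/2$ on them.

Pull the pieces apart by inserting at each $z_i$, $1\le i\le k$, an interval on which $f$ equals $f(z_i)$. This does not change $PH(f)$. At the midpoint of that interval set
$$\tilde S=t_i,\qquad \hat f=t_i+s_ia/2,$$
and interpolate both functions linearly on the two halves. Since $0\le s_i(f(z_i)-t_i)\le a$, we obtain continuous functions with
$$\|\hat f-f\|_\infty\le a/2,\qquad\|\hat f-\tilde S\|_\infty\le a/2 .$$
The function $\tilde S$ is piecewise monotone with the same turning values as $S$, so $PH(\tilde S)=PH(S)$.

We claim that
$$\operatorname{rk}_{\hat f}(t',t)=\operatorname{rk}_{\tilde S}(t'+a/2,\,t-a/2)\qquad\text{for }t-t'>a .$$
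Since $\min\hat f=\min\tilde S-a/2$, we may assume $t'>\min\hat f$. The left side is the largest number of points with $\hat f\ge t$ that are separated by points with $\hat f<t'$. Such points also serve for the right side. Conversely, points serving for the right side can be moved to turning points of $\tilde S$. There $\hat f=\tilde S+s_ia/2$, so they serve for the left side.

Thus the bars of $\hat f$ longer than $a$ are exactly the widened bars of $S$. Take a matching of cost $a/2$ between $PH(\hat f)$ and $PH(f)$. It matches every widened bar, which gives the first claim. Any other bar of $f$ is unmatched or is matched to a bar of length at most $a$. This gives the second claim.

Finally, match each remaining bar of $f$ with length in $(a,2a]$ to an added interval whose centre is within $\eta$ of its own. This costs at most $a/2+\eta$, and all bars still unmatched have length at most $a$. ∎

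The next lemma is where the threshold $\beta=3$ enters the upper bound.

**Lemma 6.5.** *Let $1<\beta\le3$ and $0<r\le1$. There are $\zeta>0$ and $D$ with the following property. Any functions $F,G$ on $[-D,D]$ with $[F]_\beta,[G]_\beta\le1$ and $\|G-F\|_{[-D,D]}\le2$ satisfy*
$$\max_{[-r,r]}F'\ge G'(0)-2A+\zeta .$$

*Proof.* Suppose not, and take counterexamples $F_j,G_j$ with $D=j$ and $\zeta=1/j$. Subtract a common affine function so that $F_j(0)=F_j'(0)=0$. By Result 6.1(a), the derivatives of $G_j-F_j$ up to order $\ell$ are bounded. Hence $F_j'(\pm r)$ is bounded above. When $\beta>2$, Taylor's formula then bounds $F_j''(0)$.

A subsequence therefore converges locally in $C^\ell$ to functions $F,G$ on $\mathbb R$. In this proof write $f=F'$, $g=G'$ and $W=G-F$. We have $\|W\|_2\le2$ and $W'(0)\ge2A+\max_{[-r,r]}f$. By (2.1) and translation, $W'\le2A$ everywhere. Thus
$$W'(0)=2A=\max W',\qquad f\le0=f(0)\ \text{ on }[-r,r].$$
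Replacing $F$ and $G$ by their odd parts preserves all this, so we may assume that $f$ and $g$ are even.

*A perturbation inequality.* Let $e$ be one of $f$, $-g$ and $(f-g)/2$. Then $[e]_\gamma\le1$ and $[W'+e]_\gamma\le1$. We claim that, if $\varphi$ is supported in $[-1,1]$ and $[e-\varphi]_\gamma\le1+w$ with $w\ge0$, then
$$\varphi(0)\le C_0(\|\varphi\|_1+w),\tag{6.2}$$
where $C_0$ depends only on $\beta$.

To see this, fix a smooth probability density $\chi$ supported in $[1,2]$. Add to $W$ the compactly supported primitive of $\varphi-\chi\int\varphi$. The new function has derivative $2A+\varphi(0)$ at zero. Since $W'+\varphi=(W'+e)-(e-\varphi)$, both its seminorm and its $L_2$ norm are at most $2+w+C\|\varphi\|_1$. Now (2.1) gives (6.2).

*The case $\gamma\le1$.* For small $\delta>0$, take $e=f$ and $\varphi=(f+\delta-|x|^\gamma)_+\mathbf 1_{[-r,r]}$. Then $\varphi(0)=\delta$, the support of $\varphi$ lies in $[-r/2,r/2]$, and $\|\varphi\|_1\le2\delta^{1+1/\gamma}$.

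On $[-r,r]$, the function $f-\varphi=\min\{f,|x|^\gamma-\delta\}$ has seminorm at most one. If $\varphi(x)>0$ and $|y|>r$, then $|x-y|\ge|y|-r/2$ and
$$-|x-y|^\gamma\le f(y)-(f-\varphi)(x)\le(|y|-r)^\gamma+\delta .$$
For any fixed $y_0>r$ and all small $\delta$, the right side is at most $|x-y|^\gamma$ when $|y|\le y_0$. So $w=\delta(y_0-r)^{-\gamma}$ is allowed. Taking $y_0$ large and then $\delta$ small contradicts (6.2).

*The case $1<\gamma\le2$.* Put $\vartheta=\gamma-1$, and fix $b\in(0,r]$ with $2bC_0<1$. The function $e'$ is odd with $[e']_\vartheta\le1$, so $|e'(x)|\le2^{\vartheta-1}|x|^\vartheta$. For $0\le x\le b$, define
$$E(x)=\min\Big\{2^{\vartheta-1}x^\vartheta,\ \inf_{|y|\ge b}\big(e'(y)+|x-y|^\vartheta\big)\Big\}\ \ge e'(x).$$
Extend $E$ to an odd function equal to $e'$ outside $(-b,b)$.

We have $[E]_\vartheta\le1$. On $[0,b]$ this holds because $E$ is an infimum of functions with seminorm at most one. For $x\in[0,b]$ and $|y|\ge b$, use $e'(x)\le E(x)\le e'(y)+|x-y|^\vartheta$. For $x,x'\in[0,b]$, use
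$$|E(x)-E(-x')|\le2^{\vartheta-1}(x^\vartheta+x'^\vartheta)\le(x+x')^\vartheta .$$

The function $\varphi(x)=\int_{|x|}^\infty(E-e')$ satisfies $(e-\varphi)'=E$ and $\|\varphi\|_1\le2b\varphi(0)$. By (6.2), $\varphi(0)=0$. Hence $e'=E$ on $[0,b]$ for all three choices of $e$.

If $\vartheta<1$, then $e'(y)+|x-y|^\vartheta\ge|y|^\vartheta\{(1-x/b)^\vartheta-2^{\vartheta-1}\}$ for $|y|\ge b$. So $E(x)>0$ for small $x>0$. For $e=f$ this contradicts the local maximum of $f$ at zero.

If $\vartheta=1$, then on $[0,b]$
$$e'(x)=\min\{x,\ c_e-x\},\qquad c_e=e'(b)+b\ge0 .\tag{6.3}$$
The local maximum of $f$ forces $f'(x)=-x$. Since $-g'(x)\le x$, we get $W''\ge0$ on $[0,b]$. As $W'$ is maximal at zero, $W''=0$ there. But then $e=(f-g)/2$ has $e'=0$ on $[0,b]$, which contradicts (6.3). ∎

**Lemma 6.6.** *Let $1<\beta\le3$ and $\tau=1$. There is $a<2A$, depending only on $\beta$, such that $U-V<2a$ and (W) holds for all large $D$ and small $\eta$.*

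*Proof.* Choose $r\in(0,1]$ with $(2r)^\gamma\le A/2$. Take $\zeta\le A/4$ as in Lemma 6.5, and put $a=2A-\zeta$. Lemma 6.2 gives $U-V\le2A+\zeta<2a$.

Let $x_i\in(0,N)$ be a peak. By (6.1), $g_i$ has a local maximum there. Since $\gamma\le2$, this implies $g_i(y)\ge t_i+a-|y-x_i|^\gamma$. For $|y-x_i|\le2r$ we obtain
$$V(y)\ge g_i(y)-2A-\zeta\ge t_i-2\zeta-(2r)^\gamma>t_i-a .$$
At a neighbouring valley $V<t_i-a$. Hence consecutive points of the chain are more than $2r$ apart. Together with (6.1), the display also gives $|f-t_i|\le a$ within distance $r$ of $x_i$.

If $x_i$ is in the end zone, take $z_i=x_i$. This works because $U-V\le\zeta<a$ there. Otherwise, Lemma 6.5 applied to $F$ and $G_i$ gives a point $z_i$ within distance $r$ of $x_i$ with $f(z_i)\ge t_i$. These points are ordered, so (W) holds. ∎

**Lemma 6.7.** *Let $\beta=2$, $a=1$, $D=10$ and $\tau<\sqrt J/2$. Let $\eta$ be so small that $U-V\le0.01$ in the end zone. Then $U-V<2$ and (W) holds.*

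*Proof.* Note that $\tau<0.3655$, and that $f$, $U$, $V$ and the $g_i$ are 1-Lipschitz.

*Step 1: spacing.* We show that
$$U(x)-V(y)<2\quad\text{whenever }|x-y|\le1.2,\tag{6.4}$$
and that the points of the chain satisfy
$$x_{i+1}-x_i>1.2,\qquad x_{i+2}-x_i>2.8 .\tag{6.5}$$
If $x$ or $y$ is in the end zone, then $U(x)-V(y)\le0.01+|x-y|$. This proves (6.4) in that case. It also shows that a gap of the chain with an endpoint in the end zone exceeds $1.99$. We may therefore work outside the end zone.

Let $T(x)=(1.4-|x|)_+$, so that $\tau\|T'\|_2<0.612$. The function $\lambda(y)=\int T(x)(1-|x-y|)\,dx$ is even and concave, and
$$\lambda(y)=1.96(1-y)-(1.4-y)^3/3\qquad(0\le y\le1.4).$$

If (6.4) fails, some difference $W$ of two members of $\mathcal C$ satisfies $W'\ge(1-|\cdot-x|)+(1-|\cdot-y|)$. The integral of $W'$ against the translate of $T$ centred at $(x+y)/2$ is then at least $2\lambda(0.6)>1.226$. Integration by parts bounds the same integral by $2\tau\|T'\|_2<1.224$. This contradiction proves (6.4), and with it $U-V<2$ and the first part of (6.5).

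For the second part, translate and change sign so that $x_{i+1}=0$ is a valley. Suppose that its neighbours are $-d_1$ and $d_2$ with $d_1+d_2\le2.8$. Put $T_\pm=T(\cdot\mp0.7)$. Since $d_1,d_2>1.2$, the properties of $\lambda$ give
$$\begin{aligned}\int(g_i-g_{i+1})T_-+\int(g_{i+2}-g_{i+1})T_+&\ge\lambda(d_1-0.7)+\lambda(d_2-0.7)+2\lambda(0.7)\\&\ge\lambda(0.5)+\lambda(0.9)+2\lambda(0.7)>1.838 .\end{aligned}$$
The left side equals
$$-\int(G_i-\tilde F)T_-'-\int(G_{i+2}-\tilde F)T_+'+\int(G_{i+1}-\tilde F)(T_-+T_+)' .$$
The sum $T_-+T_+$ is constant on $[-0.7,0.7]$, so its derivative has the same norm as $T'$. The last display is thus at most $3\tau\|T'\|_2<1.836$, a contradiction.

*Step 2: a weight for each extremum.* Take $u$, $K$, $\Lambda$ and $\rho\approx1.832$ from Result 6.2. Define the nonnegative kernels
$$K_r=(K-K(r))\mathbf 1_{(-r,r)}\quad\text{for }r\in\{0.96,\,1.2,\,1.4,\,1.6\},\qquad K_\rho=K\mathbf 1_{(-\rho,\rho)} .$$
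Put $e_i=s_i(f-t_i)$. Call one of these five radii *admissible* for $i$ if $\int_0^Ne_i(x)K_r(x-x_i)\,dx>0$.

If $x_i$ is in the end zone, then $e_i(x)\ge0.99-|x-x_i|$, so $0.96$ is admissible.

Otherwise, translate and change sign so that $x_i=0$ is a peak, and put $W=G_i-F$. On $[-\rho,\rho]$,
$$W'\ge1-|x|-e_i=u'-e_i .\tag{6.6}$$
Since $\Lambda(\rho)=0$ and $|W''|\le2$,
$$\int_\rho^\infty W'K=\int_\rho^\infty W''\Lambda\ge-2\int_\rho^\infty|\Lambda|=\int_\rho^\infty u''\Lambda=\int_\rho^\infty u'K .$$
The same inequality holds on $(-\infty,-\rho)$. As $K'=-u$, we obtain
$$2\tau\sqrt J\ge\int Wu=\int W'K\ge\int u'K-\int e_iK_\rho=J-\int e_iK_\rho .$$
Hence $\rho$ is admissible.

Suppose that a radius $r\le1.6$ is not admissible. Integrating (6.6) against $K_r$ gives $\int_{-r}^rWu\ge\Phi(r)$, where
$$\Phi(r)=\int_{-r}^ru^2=\frac{2r^3}3-\frac{r^4}2+\frac{r^5}{10}.$$
By the Cauchy–Schwarz and triangle inequalities,
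$$\|F-\tilde F\|_{[x_i-r,\,x_i+r]}\ge\sqrt{\Phi(r)}-\tau .\tag{6.7}$$
For $r=0.96,\,1.2,\,1.4,\,1.6$, the right side exceeds $0.131,\,0.237,\,0.302,\,0.343$, respectively.

Let $r_i$ be the smallest admissible radius for $i$. Put $I_i=(x_i-r_i,x_i+r_i)$ and $\nu_i=K_{r_i}(\cdot-x_i)$.

*Step 3: only consecutive weights overlap.* Since $|r_i-r_{i+1}|<1.2$, both endpoints of $I_i$ increase with $i$. Suppose that $I_i$ meets $I_{i+2}$. Then $r_i+r_{i+2}>2.8$ by (6.5). Since $\rho+0.96<2.8$, there are two cases.

- One radius is $\rho$ and the other is at least $1.2$. Then $1.6$ is inadmissible for one index and $0.96$ for the other.
- One radius is $1.6$ and the other is $1.4$ or $1.6$. Then $1.4$ is inadmissible for one index and $1.2$ for the other.

In either case, the two intervals in (6.7) are disjoint and lie in one interval of length $2D$. Therefore
$$\tau^2\ge\min\{0.343^2+0.131^2,\ 0.302^2+0.237^2\}>0.134 .$$
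This is false, so $I_i\cap I_{i+2}=\varnothing$.

*Step 4: the ratio $\nu_{i+1}/\nu_i$ is nondecreasing on $I_i\cap I_{i+1}$.* Translate so that $x_i=0$ and $x_{i+1}=d>1.2$. On $[0,d]$, the numerator increases and the denominator decreases.

Let $x>d$ lie in the overlap. The function $u$ increases on $[0,1]$ and decreases on $[1,\rho]$. Hence, by Result 6.2(c),
$$\frac{\nu_i(x)}{-\nu_i'(x)}\le\frac{K(x)}{u(x)}\le\rho-x+\frac{K(\rho)}{u(\rho)}<2-x,\qquad\frac{\nu_{i+1}(x)}{-\nu_{i+1}'(x)}\ge0.96-(x-d)>2-x .$$
So the logarithmic derivative of the ratio is positive at $x$. The case $x<0$ follows by reflection.

*Step 5: ordering.* We construct weights $w_i$ on $[0,N]$ with $0\le w_i\le\nu_i$ and $\int e_iw_i>0$, and put
$$z_i=\inf\{x:\ w_i(x)>0,\ e_i(x)>0\}.$$
For $i\ge2$ we also require that $w_i=0$ to the left of $z_{i-1}$, and that $w_i=\nu_i$ to the right of $I_{i-1}$.

Start with $w_1=\nu_1$. If $z_i$ lies to the left of $I_{i+1}$, take $w_{i+1}=\nu_{i+1}$. Otherwise $z_i\in I_i\cap I_{i+1}$, and we put
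$$\mu=\frac{\nu_{i+1}(z_i)}{\nu_i(z_i)},\qquad w_{i+1}=(\nu_{i+1}-\mu w_i)_+,\qquad w^-=(\mu w_i-\nu_{i+1})_+ .$$
By Step 3, $w_i=\nu_i$ on $I_{i+1}$. By Step 4, $w_{i+1}$ vanishes to the left of $z_i$, and $w^-$ vanishes to the right of $z_i$. Clearly $w_{i+1}=\nu_{i+1}$ to the right of $I_i$.

The definition of $z_i$ gives $\int e_iw^-\le0$. Also $\nu_{i+1}-w_{i+1}=\mu w_i-w^-\ge0$, and $e_i+e_{i+1}=-s_i(t_i-t_{i+1})<0$. Therefore
$$\int e_{i+1}w_{i+1}\ge\int e_{i+1}\nu_{i+1}+\int e_i(\mu w_i-w^-)>0 .$$
This completes the induction.

We have $e_i(z_i)\ge0$, $|z_i-x_i|\le\rho$ and $z_i\le z_{i+1}$. The last inequality is strict because $e_i+e_{i+1}<0$.

*Step 6: the bound between $x_i$ and $z_i$.* Let $x_i$ be a peak, and let $y$ lie between $x_i$ and $z_i$. Either $|y-x_i|\le1.2$ or $|y-z_i|\le1$. In the first case (6.4) gives $f(y)\ge t_i-1$. In the second case the Lipschitz property gives the same bound.

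If $y\in[x_{i-1},x_{i+1}]$, then $f(y)\le t_i+1$ by (6.1). Otherwise $y$ is within $\rho-1.2$ of a neighbouring valley $x_j$, and (6.4) gives $f(y)<t_j+1<t_i+1$. This proves (W). ∎

**Lemma 6.8.** *Let $f_0,f_1$ be compactly supported with $[f_0]_\gamma,[f_1]_\gamma\le1$. Suppose that $f_1-f_0=u'$ for a compactly supported $u\ne0$. Put*
$$\Delta=\begin{cases}f_1(0)-\sup f_0,&\beta\le3,\\ f_1(0)-f_0(0),&\beta>3,\end{cases}$$
*and assume $\Delta>0$. Then*
$$\liminf_{n\to\infty}\frac{R_n}{\psi_n}\ge\frac\Delta2\left(\frac2{\|u\|_2}\right)^{2\gamma/(2\beta+1)} .$$
*The same bound holds for $R_n^\infty$ with $\Delta=f_1(0)-f_0(0)$, for every $\beta>1$.*

*Proof. Construction.* Fix $\eta>0$ and $c>0$ with $\vartheta:=c^{2\beta+1}\|u\|_2^2/4<1$. Put $h=ch_n$ and $N=1/h$. Choose an interval $I_0\subset[0,1]$ on which $p\le(1+\eta)p_{\min}$. For a large fixed $P$, consider the cells $[jP-P/2,jP+P/2]$, $j\in\mathbb Z$, contained in $I_0/h$. Their number is of order $N$.

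Let $\chi(x)=\exp\{1-1/(1-4x^2)\}$ for $|x|<1/2$, and $\chi=0$ elsewhere. Note that $\chi(x)\le1-x^2$ on $[-1/2,1/2]$. For a binary vector $\theta$ indexed by the cells, put
$$b(x)=H\sum_j\chi(x/P-j)-H,\qquad f^\theta(x)=b(x)+\sum_jf_{\theta_j}(x-jP).$$
Here $H=\eta'P^\gamma$, where $\eta'>0$ does not depend on $P$ and is so small that $[b]_\gamma\le\eta$.

For large $P$, the terms of the last sum have distant supports, so that sum has seminorm at most one. Hence
$$m^\theta(x)=\frac{Lh^\beta}{1+\eta}\int_0^{x/h}f^\theta$$
satisfies B.1. Since $u$ has compact support, changing $\theta_j$ changes $m^\theta(x)$ only when $x/h$ is in cell $j$.

Let $t_P$ be the maximum of $f^\theta$ over a cell with $\theta_j=0$, and put $\Delta_P=f_1(0)-t_P$. Then
$$f_0(0)\le t_P\le\sup_x\{f_0(x)-\eta'P^{\beta-3}x^2\}.$$
The right side is at most $\sup f_0$, and it tends to $f_0(0)$ when $\beta>3$. So $\liminf_{P\to\infty}\Delta_P\ge\Delta$.

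*Separation.* Let $B=\max\{\|f_0\|_\infty,\|f_1\|_\infty\}$, so that $\Delta_P\le2B$. Take $P$ so large that $H>5B$ and $\Delta_P>0$. Write $|\theta|=\sum_j\theta_j$. We claim that
$$\delta_B\big(PH(f^\theta),PH(f^{\theta'})\big)\ge\Delta_P\qquad\text{if }|\theta|>|\theta'| .\tag{6.8}$$

Since $f^\theta=-H$ at the cell boundaries, $\operatorname{rk}_{f^\theta}(-5B,f_1(0))\ge|\theta|$. The bars counted here are longer than $4B$. A matching of cost $\delta<\Delta_P$ must match them all, so
$$\operatorname{rk}_{f^{\theta'}}(-3B,\,f_1(0)-\delta)\ge|\theta| .$$
However, $f_1(0)-\delta>t_P\ge-B$. Every point with $f^{\theta'}>t_P$ lies in a cell with $\theta_j'=1$, and within that cell it lies in the interval $\{b\ge-2B\}$. On this interval $f^{\theta'}\ge-3B$. So the last rank is at most $|\theta'|$, which proves (6.8).

*The count cannot be recovered.* Give $\theta$ the uniform prior. Given the design and $\theta$, the log-likelihood ratios $Z_j$ of the cells are independent with laws $N(\pm v_j^2/2,v_j^2)$, where
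$$v_j^2=\frac{L^2h^{2\beta}}{(1+\eta)^2\sigma^2}\sum_iu(X_i/h-jP)^2 .$$
By Bernstein's inequality and the choice of $I_0$, with probability tending to one we have $1\le v_j^2\le8\vartheta\log N$ for all $j$.

For such a design, the normal density gives
$$\mathbb P(|Z_j|\le1)\ge C^{-1}v_j^{-1}e^{-v_j^2/8}\ge C^{-1}N^{-\vartheta}(\log N)^{-1/2}.$$
Thus the number $Q$ of cells with $|Z_j|\le1$ tends to infinity in probability.

Under the posterior, the $\theta_j$ are independent Bernoulli variables with parameters $\pi_j=e^{Z_j}/(1+e^{Z_j})$. By Fourier inversion, every posterior atom of $|\theta|$ is at most
$$\frac1{2\pi}\int_{-\pi}^\pi\prod_j|1-\pi_j+\pi_je^{\mathrm it}|\,dt\le\frac1{2\pi}\int_{-\pi}^\pi e^{-Qt^2/C}\,dt .$$
This bound is at most one and tends to zero in probability. So the Bayes probability of guessing $|\theta|$ correctly tends to zero.

By (6.8), a barcode estimate with error below $c^\gamma\psi_n\Delta_P/(2+2\eta)$ determines $|\theta|$. Hence $R_n$ is at least this number for all large $n$. Now let $P\to\infty$, then $\eta\to0$ and $\vartheta\uparrow1$.

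For $R_n^\infty$, replace (6.8) by the bound $\|f^\theta-f^{\theta'}\|_\infty\ge f_1(0)-f_0(0)$, valid for $\theta\ne\theta'$. ∎

*Proof of Theorem 3.1 and Corollary 4.1.* We begin with the upper bounds, working on the event of Lemma 6.1.

Take $\tau=1$ and $c>1$. By Lemma 6.2, $(U+V)/2$ is within $A+\zeta/2$ of $f$. Letting $\zeta\to0$ and $c\downarrow1$ gives
$$\limsup R_n/\psi_n\le\limsup R_n^\infty/\psi_n\le A .$$

If $\beta\le3$, Lemmas 6.4 and 6.6 bound the error by $c^\gamma(a/2+\eta)\psi_n$. Here $a<2A$ depends only on $\beta$. Letting $\eta\to0$ and $c\downarrow1$ gives the strict inequality in (ii).

If $\beta=2$, take any $c>(4/J)^{1/5}=2B_2$, and choose $\tau$ with $c^{-5/2}<\tau<\sqrt J/2$. Lemmas 6.4 and 6.7 bound the error by $c(1/2+\eta)\psi_n$. This gives the upper bound in (iii). With $c=2B$, the same two lemmas give Corollary 4.1.

For the lower bounds, Result 6.1(b) provides compactly supported functions $W$ with $\|W\|_2\le1$, $[W]_\beta\le1$ and $W'(0)$ arbitrarily close to $A$. Lemma 6.8 with $f_1=W'$ and $f_0=-W'$ gives the lower bounds in (i) and for $R_n^\infty$. With $f_1=W'$ and $f_0=0$, it gives the lower bound in (ii).

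For (iii), take $u$, $v$ and $\rho$ from Result 6.2. Let $f_0=v/2$ on $[-\rho,\rho]$ and $f_0=-u'/2$ elsewhere, and put $f_1=f_0+u'$. Both functions are compactly supported and 1-Lipschitz. We have $\sup f_0=v/2$ and $f_1(0)=1+v/2$, so $\Delta=1$. Lemma 6.8 gives the lower bound $\frac12(4/J)^{1/5}=B_2$. ∎

### 6.3 Some auxiliary results

**Result 6.1.** *(a) If $I$ has length one, $0<b\le1$ and $0\le j\le\ell$, then*
$$\sup_I|W^{(j)}|\le C\big(b^{\beta-j}[W]_\beta+b^{-j-1/2}\|W\|_I\big).$$

*(b) Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ near zero. Suppose that $[W]_\beta\le2$ on $[-D,D]$ and $\|W\|_{[-D,D]}\le2$. Then $[\chi(\cdot/D)W]_\beta\le[W]_\beta+o(1)$ on $\mathbb R$, uniformly in $W$ as $D\to\infty$.*

*Proof.* For (a), approximate $W$ by its Taylor polynomial on a subinterval of length $b$, and use the equivalence of norms on polynomials of degree $\ell$.

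For (b), part (a) bounds the derivatives of $W$ up to order $\ell$. In Leibniz's formula, the term $\chi(\cdot/D)W^{(\ell)}$ has Hölder constant at most $[W]_\beta+O(D^{\ell-\beta})$. Every other term has sup-norm and Lipschitz constant $O(1/D)$. ∎

**Result 6.2.** *Put $v=(1+\kappa)^{-1/2}$ and $\rho=1+v$. There is an odd function $u$, supported in $[-3,3]$ and with Lipschitz derivative, for which $K(x)=\int_{|x|}^\infty u$ and $\Lambda(x)=\int_x^\infty K$ satisfy the following.*

*(a) $u(x)=x-x^2/2$ on $[0,\rho]$.*

*(b) On $(\rho,\infty)$, we have $|u'|\le v$, and $u''=-2\operatorname{sgn}\Lambda$ almost everywhere.*

*(c) $\Lambda(\rho)=0$ and $K(\rho)/u(\rho)=\kappa v/4\in(0,0.1)$.*

*(d) $\|u\|_2^2=J$.*

*Proof.* We first recall Fuller's solution. Put $q=\sqrt{(1-2\kappa)/(1+2\kappa)}\approx0.2421$. Then $q+1/q=(3+\sqrt{33})/2$, and
$$\kappa=\frac{1-q^2}{2(1+q^2)},\qquad q^4-3q^3-4q^2-3q+1=0 .$$
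On $[0,1+q]$ define
$$y(s)=-\frac{\kappa^2}2s+\frac\kappa2s^2-\frac{s^3}6+\frac{s^4}{24}.$$
Substitution, using these two relations, shows that $y^{(j)}(1+q)=-q^{4-j}y^{(j)}(0)$ for $j=0,1,2,3$. The rule $y(1+q+qs)=-q^4y(s)$ therefore extends $y$ to a $C^3$ function on $[0,\infty)$ that vanishes beyond $(1+q)/(1-q)$. It satisfies $|y'''|\le1$.

On $[0,1+q]$, the function $y$ is first convex and then concave. It vanishes at both ends, and $y'(1+q)>0$. Hence $y<0$ in the interior. By self-similarity, $y''''=-\operatorname{sgn}y$ almost everywhere on $[0,\infty)$.

It follows that $\frac12(y'')^2-y'''y'-|y|$ is constant, and so it is zero. Integration by parts gives
$$\int y'''y'=\int|y|,\qquad\int(y'')^2=\frac{\kappa^3}2-\int|y| .$$
Combining these three identities gives $\int(y'')^2=2\kappa^3/5$.

Define $u$ by (a), by $u(\rho+x)=\frac{v^2}2y''(2x/v)$ for $x\ge0$, and by oddness. The values and slopes agree at $\rho$, because $1-v^2=\kappa v^2$ and $y'''(0)=-1$. We have
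$$K(\rho+x)=-\frac{v^3}4y'(2x/v),\qquad\Lambda(\rho+x)=\frac{v^4}8y(2x/v),$$
which gives (b) and (c). Finally,
$$\|u\|_2^2=\frac12\Big(\frac8{15}+v-\frac{2v^3}3+\frac{v^5}5\Big)+\frac{v^5\kappa^3}{10}=J .\qquad∎$$

**Remark 6.1.** The classical value of $A_2$ comes from the same construction, with $v=(1+2\kappa)^{-1/2}$, $\rho=1+v$ and tail $v^2y''(x/v)$. Then $u''=-\operatorname{sgn}\Lambda$ on all of $(0,\infty)$. For square integrable $W$ with $[W]_2\le1$ and $W'(0)=1$, integration by parts gives
$$\int Wu=\int W'K\ge\int u'K=\|u\|_2^2 .$$
So $u$ has the least norm among such $W$. Here $\|u\|_2^2=\Phi(1+v)+\frac45v^5\kappa^3\approx0.53679$, with $\Phi$ as in the proof of Lemma 6.7. By scaling, $A_2=\|u\|_2^{-2/5}\approx1.1325$.

*Proof of Proposition 3.1.* By the Chernoff bound, outside an event of probability $(2/h)e^{-p_{\min}nh/24}$, both outer thirds of every bin contain at least $p_{\min}nh/6$ design points. Pairing points from the two thirds shows that $\sum(X_i-\bar X)^2\ge p_{\min}nh^3/108$ in each bin.

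Given such a design, the mean of each slope is a convex combination of difference quotients of $m$. It is therefore a value of $m_1$ in that bin. By A.2, the slope deviates from its mean by more than $\epsilon$ with probability at most $2\exp\{-p_{\min}nh^3\epsilon^2/(216\sigma^2)\}$. If no slope does so, then $\|\hat m_1-m_1\|_\infty\le\epsilon+\omega(2h)$. A union bound and Theorem 2.1 finish the proof. ∎
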